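# The Price of Foresight in Single-Index Bandits with Common Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A translation applied to every candidate in a round never changes which candidate is best. For Gaussian candidates and an unknown monotone link, polylogarithmic regret is known when the translation is fixed before the candidates are drawn. We ask what it costs if the translation may first read $b$ bits about them. For smooth links with positive local slope and shifts of bounded scale, the minimax regret in dimension $d$ has order $(d+4^b)\log T$ at long horizons. Unlimited foresight raises it to $d^{2/3}T^{1/3}$. In fixed dimension we determine the whole transition up to constants, and it ends at $\frac16\log_2T$ bits. For policies that center the candidate set, a single bit already forces regret $d^{2/3}T^{1/3}$. Our policy replaces the Gaussian score with online weights that satisfy an approximate tangent Stein identity along every sequence of candidates. It runs in polynomial time and never estimates the link. The matching lower bounds hold even when the link is known.

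## 1 Introduction

In a single-index bandit, the mean reward of a candidate $x$ is $f(\theta^\top x)$, where both the direction $\theta$ and the monotone link $f$ are unknown (Kang et al., 2026). Anonymous (2026) studies candidates that share a common shift,

$$X_{t,a}=S_t+Z_{t,a},\qquad Z_{t,1},\dots,Z_{t,K}\overset{\rm ind}{\sim}\mathcal N(0,I_d).\tag{1}$$

Let $H_{t,a}$ be $X_{t,a}$ minus the mean of the set, let $P_u=I_d-uu^\top$, and let $A_t$ be greedy along a unit vector $u$. If $S_t$ is determined by the past, that paper proves the tangent identity

$$\mathbb E\left[\frac{P_uH_{t,A_t}}{1-1/K}\,Y_t\,\middle|\,\mathcal F_{t-1}\right]=\mu_t(u)P_u\theta,\tag{2}$$

where $Y_t$ is the reward and $\mu_t(u)$ is an average slope. It deduces regret $O(\log T\log\log T)$. It also reports a simulation in which (2) fails for a shift $\pm\theta$ whose sign depends on the current residuals.

That shift reads one bit about the candidates and preserves all their differences. Does it defeat only the estimator, or does it make the problem harder? More generally, how much regret is each bit worth?

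We let the environment prepare $N=2^b$ shifts from the past and choose among them after seeing the residuals. The minimax regret at long horizons is then

$$\Theta\big((d+4^b)\log T\big).\tag{3}$$

The factor $4^b$ comes from quantization. A greedy learner is informed by the random tangent coordinates of its winner. With $b$ bits, the shift can cancel one such coordinate up to variance $4^{-b}$. The main work is to show that no adaptive use of the bits does more damage, even though the link and the law of the shifted winner are both unknown.

We prove three groups of results.

1. We construct online weights that satisfy an approximate form of (2) for every sequence of winners (Theorem 1). A small-ball inequality shows that weights of mean square $O(d+N^2)$ retain a constant fraction of the signal.
2. We prove matching upper and lower bounds for (3), and for the rate $d^{2/3}T^{1/3}$ under unlimited foresight. In fixed dimension the minimax regret has order $\min\{N^2,T^{1/3}\}\log(e+T/N^6)$ for all $N$ and $T$ (Corollary 1).
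3. We show that one bit forces regret of order $d^{2/3}T^{1/3}$ on every policy that sees only centered candidates (Theorem 4). Keeping the set mean therefore makes the difference between logarithmic and polynomial regret.

## 2 Related work

**Unknown-link bandits.** Kang et al. (2026) and Dey et al. (2026) use Stein scores of a known, fixed candidate density. Arya & Ong (2026) obtain logarithmic regret from tangent Stein updates in a two-arm model with independent Gaussian contexts, under a stability condition. The closest work is Anonymous (2026). We take from it the axial–tangent decomposition, the normalized epoch update, and the quadratic regret identity. Table 1 compares the guarantees.

**Smoothed contexts.** Greedy linear bandits succeed when contexts are diverse, or are perturbed after the adversary moves (Kannan et al., 2018; Bastani et al., 2021; Kim & Oh, 2024). Our adversary moves after the perturbation, with limited information about it.

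**Balancing weights.** Our recursion is a kernel version of the online decorrelation of Deshpande et al. (2018) for linear models. Hirshberg & Wager (2021) balance function classes to estimate functionals such as average derivatives from independent data. Kernel potentials like ours appear in defensive forecasting (Vovk, 2007). Lin et al. (2023) treat adaptive partially linear models with known or consistently estimated selection probabilities. Here the design law is unknown and may change every round.

**Randomizing near ties.** Our first phase combines action centering (Greenewald et al., 2017; Krishnamurthy et al., 2018) with the shrinking bands of active perceptrons (Yan & Zhang, 2017). For a known linear link, an upper bound with exponent $1/3$ also follows from the analysis of Abbasi-Yadkori et al. (2011) and a margin condition, with extra logarithms and a larger power of $d$.

**Lower bounds.** Goldenshluger & Zeevi (2013) derive logarithmic lower bounds from the van Trees inequality. Keskin & Zeevi (2014) bound Fisher information by regret in dynamic pricing. We use both ideas, together with a standard companding quantizer (Gray & Neuhoff, 1998).

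Table 1: Regret under common shifts at long horizons. Section 3 states our assumptions.

| Work | Foresight | Policies | Regret |
|---|---|---|---|
| Anonymous (2026) | none | centered | $O(\log T\log\log T)$ for fixed $d$, with high probability |
| This work | $b$ bits | all | $\Theta((d+4^b)\log T)$ |
| This work | unlimited | all | $\Theta(d^{2/3}T^{1/3})$ |
| This work | one bit or more | centered | $\Theta(d^{2/3}T^{1/3})$ |

## 3 Problem setup

Fix $d,K\ge2$ and an unknown unit vector $\theta$. Let $\mathcal F_{t-1}$ contain everything that happened before round $t$. The residuals in (1) are independent of $\mathcal F_{t-1}$. The environment chooses $S_t$ using $\theta$, $f$, the past, the current residuals, and private randomness.

The learner then sees $X_{t,1:K}$ and chooses $A_t$, possibly using fresh coins. It receives $Y_t\in[-1,1]$, whose mean given all preceding variables is $f(\theta^\top X_{t,A_t})$.

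Fix $L\ge1$, $B\ge2$ and $\mu>0$. The link belongs to the following class, which we assume is nonempty:

$$|f|\le\tfrac12,\qquad 0\le f'\le L,\qquad f'\text{ is $L$-Lipschitz},\qquad f'\ge\mu\text{ on }[-B-3,B+3].\tag{4}$$

The shifts satisfy, for every predictable unit vector $v$,

$$|\theta^\top S_t|\le B,\qquad \mathbb E[(v^\top S_t)^4\mid\mathcal F_{t-1}]\le B^4.\tag{5}$$

The slope condition and the bound on $\theta^\top S_t$ follow the subclass in Appendix B of Anonymous (2026).

**Definition (Foresight).** The environment has *$N$ choices*, or $b=\log_2N$ bits of foresight, if $S_t\in\{S_t^{(1)},\dots,S_t^{(N)}\}$ for some $\mathcal F_{t-1}$-measurable vectors $S_t^{(j)}$. These vectors are not disclosed to the learner. The case $N=1$ is predictability, and $N=\infty$ means no restriction beyond (5).

The pseudo-regret is

$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_af(\theta^\top X_{t,a})-f(\theta^\top X_{t,A_t}).$$

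Let $\mathcal R_T(d,N)$ be the minimax value of $\mathbb ER_T$ over these environments, for policies that know $T,N,L,\mu,B$. A policy is *centered* if it uses the candidates only through $H_{t,1:K}$.

Throughout, $J=d+N^2$. The letters $c$ and $C$ denote positive constants that depend only on $(K,L,\mu,B)$, and $\asymp$ denotes equality up to such constants.

## 4 A pathwise tangent moment for the uncentered winner

A *greedy epoch* fixes a unit vector $u$ and plays $A_t\in\arg\max_au^\top X_{t,a}$ for $n$ rounds, numbered $1,\dots,n$. Split the uncentered winner into

$$x_t=u^\top X_{t,A_t},\qquad V_t=P_uX_{t,A_t}.$$

When $u$ is close to $\theta$, the mean reward is nearly affine in $V_t$, with coefficients that are unknown functions of $x_t$. We seek weights that cancel the intercept and recover the slope.

Let $\mathcal I=[-B-2,B+2]$ and fix $\Lambda\ge1$. Define recursively

$$Q_t=\frac1d\sum_{j<t}e^{-|x_t-x_j|}\big(\omega_jP_u-g_jV_j^\top\big),\qquad q_t=-\sum_{j<t}e^{-|x_t-x_j|}g_j,\tag{6}$$

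$$g_t=\mathbf 1\{x_t\in\mathcal I\}\,\frac{Q_tV_t+q_t}{1+\|V_t\|^2/d},\qquad \omega_t=\mathbf 1\{x_t\in\mathcal I,\ \operatorname{tr}Q_t\le\Lambda\}.\tag{7}$$

The weight $g_t\in u^\perp$ is computed before $Y_t$ is seen. Write $\|h\|_{\rm BL}$ for the larger of the supremum norm and the Lipschitz constant of $h$ on $\mathcal I$.

**Theorem 1 (Pathwise tangent identity).** *For every sequence $(x_t,V_t)_{t\le n}$ in $\mathbb R\times u^\perp$, we have $\sum_t\|g_t\|^2\le4\Lambda n$. Moreover, for all Lipschitz $h_0,h_1$ and all $v\perp u$,*

$$\Big\|\sum_tg_t\big(h_0(x_t)+h_1(x_t)v^\top V_t\big)-\sum_t\omega_th_1(x_t)\,v\Big\|\le C\sqrt{\Lambda n}\,\Big(\|h_0\|_{\rm BL}+\sqrt d\,\|v\|\,\|h_1\|_{\rm BL}\Big).\tag{8}$$

Appendix A.1 proves this with a deterministic potential. The identity is useful when a constant fraction of the $\omega_t$ equal one. The next lemma guarantees this, and its application is the only place where the limit on foresight is used.

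**Lemma 1 (Trace small-ball bound).** *Let $V\sim\mathcal N(0,I_m)$, $q\in\mathbb R^m$, and let $Q$ be an $m\times m$ matrix with positive trace. For $0<p\le1$,*

$$\Pr\left(\|QV+q\|\le\frac{\operatorname{tr}Q}{9(\sqrt m+1/p)}\right)\le p.$$

**Why dimension and foresight add.** Under each prepared shift, the tangent component of the winner is Gaussian. We can therefore apply Lemma 1 to each one with $p$ of order $1/N$. Whichever shift is chosen, $\operatorname{tr}Q_t>\Lambda$ usually forces $\|g_t\|^2\ge c\Lambda^2/J$. Since $\sum_t\|g_t\|^2\le4\Lambda n$, this happens in only a small fraction of rounds once $\Lambda$ is a large multiple of $J$.

**Lemma 2 (Greedy contraction).** *There are constants $C_\Lambda\ge1$ and $c_1,\kappa\in(0,1)$ with the following property. Run a greedy epoch with $\Lambda=C_\Lambda J$, and set*

$$u^+=\operatorname{normalize}\Big(u+\frac1{Ln}\sum_{t\le n}g_tY_t\Big).$$

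*If $\|u-\theta\|\le c_1/\sqrt J$, then, conditionally on the start of the epoch,*

$$\big(\mathbb E\|u^+-\theta\|^2\big)^{1/2}\le(1-\kappa)\|u-\theta\|+C\sqrt{J/n}.\tag{9}$$

Appendices A.2 and A.3 prove the two lemmas.

## 5 Two-phase epoch algorithm and regret

Lemma 2 needs an accurate starting direction. We obtain one by flipping coins near ties, since the shift cannot anticipate the coins.

A *tie epoch* has a direction $u$, a radius $\varepsilon\le\sqrt2$, and a level $\ell>0$. It uses the width $w=c_2\varepsilon$ and lasts $\lceil256(d+\ell)/w^3\rceil$ rounds. Let $\mathcal T_t$ be the event that candidates 1 and 2 have the two largest values of $u^\top X_{t,a}$, and that these values differ by at most $w$.

On $\mathcal T_t$, draw a fair sign $\xi_t$, and play candidate 1 if $\xi_t=1$ and candidate 2 otherwise. Off $\mathcal T_t$, play greedily. Average the scores

$$W_t=w^{-1}\mathbf 1_{\mathcal T_t}\,\xi_tY_t\,P_u(X_{t,1}-X_{t,2}),\tag{10}$$

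and project the average onto the ball of radius $3L\varepsilon$ to obtain $\widehat g$. The output is $u^+=\operatorname{normalize}(u+\gamma\widehat g)$.

**Lemma 3 (Tie contraction).** *There are constants $c_2,\gamma,\rho\in(0,1)$ such that, for every $N\le\infty$, if $\|u-\theta\|\le\varepsilon$, then $\|u^+-\theta\|\le\rho\varepsilon$ with conditional probability at least $1-e^{-\ell}$. In all cases $\|u^+-u\|\le3\gamma L\varepsilon$.*

**Algorithm 1 (Two-phase epoch algorithm).** The inputs are the horizon $T$ and a switching radius $\varepsilon_\star\ge0$. Play stops at round $T$.

1. For $n_0=\lceil C_0\log(eT)\rceil$ rounds, with $C_0$ a large constant, choose between candidates 1 and 2 by a fair sign $\xi_t$. Let $u_1$ be the normalization of $\sum_t\xi_tY_t(X_{t,1}-X_{t,2})$, or any unit vector if the sum vanishes.
2. For $i=1,2,\dots$, while $\varepsilon_i:=\sqrt2\rho^{i-1}>\varepsilon_\star$, run a tie epoch from $u_i$ with radius $\varepsilon_i$ and level $\ell_i=\log(e+T\varepsilon_i^3)$. Call its output $u_{i+1}$.
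3. Let $v_0$ be the last of these directions. For $j=0,1,\dots$, run a greedy epoch from $v_j$ of length $\lceil J\varepsilon_\star^{-2}(1-\kappa/2)^{-2j}\rceil$. Set $v_{j+1}$ to its output if the output is within $2\varepsilon_\star$ of $v_0$, and to $v_0$ otherwise.

A tie round costs $O(Kd)$ operations. A round in a greedy epoch of length $n$ costs $O((K+n)d)$, because only $Q_tV_t$, $q_t$ and $\operatorname{tr}Q_t$ are needed.

**Theorem 2 (Regret upper bounds).** *If $N<\infty$ and $\varepsilon_\star=\frac{c_1}3\min\{J^{-1/2},d/J\}$, then*

$$\mathbb ER_T\le C\left\{J\log\Big(e+\frac{d^3T}{J^3}\Big)+d^2\right\}.\tag{11}$$

*If $\varepsilon_\star=0$, the policy is centered, and for every $N\le\infty$,*

$$\mathbb ER_T\le Cd^{2/3}T^{1/3}.\tag{12}$$

A tie epoch at radius $\varepsilon$ incurs regret of order $(d+\ell)/\varepsilon$. A greedy epoch incurs regret of order $J$, however small the current error is. Appendices A.4 and A.5 prove Lemma 3 and sum these costs.

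## 6 Quantization and centering obstructions

**Quantizing the winner removes information.** Let $A_t^0$ be the winner along the first coordinate axis. The environment rounds $k$ other coordinates of this candidate to $M$ levels each and subtracts the result from the whole set. If $\theta$ is near that axis, playing $A_t^0$ reveals little about these $k$ coordinates of $\theta$. Playing any other candidate is costly except near a tie.

**Theorem 3 (Regret lower bound).** *Let $1\le k\le d-1$ and $M\ge1$ be integers with $M^k\le N$ and $\sqrt k\log M\le M^2$. Fix any link satisfying (4), and disclose it to the learner. There is a shift rule with $N$ choices, depending only on the current residuals, under which every policy has*

$$\mathbb ER_T\ge c\,kM^2\log\Big(1+\frac T{kM^6}\Big)\tag{13}$$

*for some $\theta$ satisfying (5).*

**Corollary 1 (Minimax regret).**

1. *If $N<\infty$ and $T\ge J^6$, then $cJ\log T\le\mathcal R_T(d,N)\le C(J\log T+d^2)$. In particular, (3) holds.*
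2. *If $T\ge d^3$, then $\mathcal R_T(d,\infty)\asymp d^{2/3}T^{1/3}$.*
3. *With constants that may also depend on $d$, for all $T\ge1$ and $1\le N\le\infty$,*

$$\mathcal R_T(d,N)\asymp\min\{N^2,T^{1/3}\}\,\log\Big(e+\frac T{N^6}\Big).$$

*Proof.* All upper bounds follow from Theorem 2.

For the first lower bound, take $(k,M)=(d-1,1)$ and $(k,M)=(1,N)$. In both cases $T/(kM^6)\ge\sqrt T$.

For the second, take $k=d-1$ and $M=\lceil(T/k)^{1/6}\rceil$. Then $T/(kM^6)\ge1/64$. Also $k\le M^3$ and $\log M\le\sqrt M$, so Theorem 3 applies.

For the third, take $k=1$ and $M=\min\{N,\lceil T^{1/6}\rceil\}$. □

**Centering turns one bit into a hidden confounder.** A centered policy cannot see whether the shift raised or lowered all rewards. By choosing between two shifts with suitable probabilities, the environment can make the mean reward of $A_t^0$, given the centered set, locally constant in $\theta$.

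**Theorem 4 (One bit against centered policies).** *Let $f$ be a twice continuously differentiable link that satisfies (4) and $|f''|\le Lf'$, and let $T\ge d$. For every centered policy, even one that knows $f$, there is an environment with $S_t\in\{\theta,-\theta\}$ in which*

$$\mathbb ER_T\ge c\,d^{2/3}T^{1/3}.$$

Rescaled logistic, hyperbolic-tangent and arctangent links qualify for suitable $L$ and $\mu$. By (12), the bound is optimal among centered policies. By (11), an uncentered policy has regret $O(d\log T+d^2)$ against every one-bit environment. Appendices A.6–A.8 prove both lower bounds.

## 7 Limitations and conclusion

Logarithmic regret survives any fixed amount of foresight, with a coefficient of order $d+4^b$. Attaining it requires the set mean that centering discards.

We assume bounded rewards. The bound (11) also uses a Lipschitz derivative and a moment bound on orthogonal shifts. Anonymous (2026) needs none of these three conditions in the predictable case. Our policy knows $T$ and an upper bound on $N$, and the dependence on $K,L,\mu,B$ is not optimized. We do not know whether the additive $d^2$ in (11) is necessary. We also leave open the joint dependence on $d$ and $N$ for finite $N$ beyond $T^{1/6}$. We report no experiments.

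## A Proofs

For a predictable unit vector $u$, write

$$\beta=u^\top\theta,\qquad\delta=P_u\theta,\qquad\Delta=\|u-\theta\|,\qquad\alpha_a=u^\top Z_{t,a}.$$

We use three elementary facts. First, $\|\delta\|^2=\Delta^2(1+\beta)/2$, so

$$\Delta^2/2\le\|\delta\|^2\le\Delta^2\qquad\text{whenever }\Delta\le\sqrt2.\tag{14}$$

Second, if $g\perp u$, then normalizing $u+g$ projects it onto the unit ball. Hence, for every unit vector $v$,

$$\|\operatorname{normalize}(u+g)-v\|\le\|u+g-v\|.\tag{15}$$

Third, in both kinds of epoch the action depends only on $\alpha_{1:K}$ and fresh coins. Given these and the past, $P_uZ_{t,A_t}$ is standard Gaussian in $u^\perp$. The shift cancels from index differences, so

$$r_t\le L\big(\max_a\theta^\top Z_{t,a}-\theta^\top Z_{t,A_t}\big).$$

Let $m_K$ be the expected maximum of $K$ standard normals. The right side has conditional mean $L(m_K-\beta\,\mathbb E\alpha_{A_t})$. Since $\Pr(\mathcal T_t\mid\mathcal F_{t-1})\le w$, we have $|m_K-\mathbb E\alpha_{A_t}|\le w^2$. Therefore

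$$\mathbb E[r_t\mid\mathcal F_{t-1}]\le L\big(m_K\Delta^2/2+w^2\big),\tag{16}$$

with $w=0$ in greedy epochs. This is the argument of Anonymous (2026, Lemma 2), which does not need predictability.

### A.1 Kernel potential and Theorem 1

Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|h\|_{\mathcal H}^2=\frac12\int(h^2+h'^2)$. Its reproducing kernel is $e^{-|x-y|}$. Define $d\times(d+1)$ matrices and a matrix-valued function by

$$D_t=\big[-g_t,\ \ d^{-1/2}(\omega_tP_u-g_tV_t^\top)\big],\qquad\Psi_t(x)=\sum_{j\le t}e^{-|x-x_j|}D_j.$$

Let $\|\Psi_t\|^2$ be the sum of the squared $\mathcal H$-norms of its entries. The reproducing property gives

$$\|\Psi_t\|^2-\|\Psi_{t-1}\|^2=2\langle\Psi_{t-1}(x_t),D_t\rangle_F+\|D_t\|_F^2.$$

By (6), $\Psi_{t-1}(x_t)=[q_t,\sqrt d\,Q_t]$. By induction, $Q_t=P_uQ_tP_u$. Put $\nu_t=1+\|V_t\|^2/d$. Then (7) gives

$$\langle\Psi_{t-1}(x_t),D_t\rangle_F=\omega_t\operatorname{tr}Q_t-g_t^\top(Q_tV_t+q_t)\le\Lambda-\nu_t\|g_t\|^2,$$

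$$\|D_t\|_F^2\le\|g_t\|^2+2+2\|g_t\|^2\|V_t\|^2/d=2+(2\nu_t-1)\|g_t\|^2.$$

Summing over $t$,

$$\|\Psi_n\|^2+\sum_t\|g_t\|^2\le2(\Lambda+1)n\le4\Lambda n.$$

This proves the first claim.

For the second, note that $D_t=0$ unless $x_t\in\mathcal I$. We may therefore redefine $h_0$ and $h_1$ outside $\mathcal I$ so that they decay linearly to zero within distance one. Then $\|h_i\|_{\mathcal H}^2\le(2B+6)\|h_i\|_{\rm BL}^2$.

Put $h=(h_0,\sqrt d\,h_1v)\in\mathcal H^{d+1}$. The left side of (8) equals $\|\sum_tD_th(x_t)\|$. By the reproducing property and Cauchy–Schwarz, this is at most $\|\Psi_n\|\,\|h\|_{\mathcal H^{d+1}}$. □

### A.2 Small-ball bound

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Q$. Suppose that $\tau>0$ and $\Pr(\|QV+q\|\le\tau)>p$.

If $\sigma_k>0$, the event confines the first $k$ right-singular coordinates of $V$ to a ball of radius $\tau/\sigma_k$. Their density is at most $(2\pi)^{-k/2}$, and the unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence

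$$p<\Big(\frac{\sqrt e\,\tau}{\sqrt k\,\sigma_k}\Big)^k,\qquad\text{so}\qquad\sigma_k\le\sqrt e\,\tau\,k^{-1/2}p^{-1/k}.$$

The last inequality also holds when $\sigma_k=0$.

Now sum $k^{-1/2}p^{-1/k}$ over $k\le m$. The first term is $1/p$. The terms with $2\le k\le\log(1/p)$ total at most $p^{-1/2}\log(1/p)\le1/p$. The remaining terms have $p^{-1/k}\le e$ and total at most $2e\sqrt m$. Thus

$$\operatorname{tr}Q\le\sum_k\sigma_k\le2e^{3/2}\tau(\sqrt m+1/p)<9\tau(\sqrt m+1/p).$$

This is a contradiction at the value of $\tau$ in Lemma 1. □

### A.3 Contraction in a greedy epoch

All probabilities are conditional on the start of the epoch.

**Step 1: many rounds have $\omega_t=1$.** Let $p=\Pr(|\max_a\alpha_a|\le1)>0$, which depends only on $K$. We have

$$x_t=\theta^\top S_t+(u-\theta)^\top S_t+\max_a\alpha_a.$$

Take $c_1$ with $(Bc_1)^4\le p/8$. By (5) and Markov's inequality, $\Pr(x_t\in\mathcal I)\ge7p/8$. Also $\mathbb E\|V_t\|^2\le2d(B^2+1)$. Hence $\Pr(\nu_t>\bar\nu)\le p/8$ for $\bar\nu=8(2B^2+3)/p$.

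Fix $j\le N$, and consider the values that $x_t,Q_t,q_t,V_t$ would take if $S_t$ were replaced by $S_t^{(j)}$. The first three are determined by $\mathcal F_{t-1}$ and $\alpha_{1:K}$. Given these, the fourth is a translate of a standard Gaussian in $u^\perp$.

Apply Lemma 1 in $u^\perp$ with probability $p/(8N)$, and take a union bound over $j$. The actual shift is one of the $N$ prepared shifts. So, outside an event of probability $p/8$,

$$\operatorname{tr}Q_t>\Lambda\quad\Longrightarrow\quad\|Q_tV_t+q_t\|\ge\frac{\Lambda}{9(\sqrt d+8N/p)}\ge\frac{p\Lambda}{81\sqrt J}.$$

With $C'=81\bar\nu/p$, the three bounds give

$$\Pr(\omega_t=1)+\Pr\Big(\|g_t\|\ge\frac{\Lambda}{C'\sqrt J}\Big)\ge\frac p2.$$

By Theorem 1, the second event occurs in at most $4C'^2Jn/\Lambda$ rounds. Choosing $C_\Lambda=16C'^2/p$ yields

$$\mathbb E\sum_t\omega_t\ge pn/4.\tag{17}$$

**Step 2: the weighted mean.** Since $\theta^\top X_{t,A_t}=\beta x_t+\delta^\top V_t$, Taylor's theorem gives

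$$Y_t=f(\beta x_t)+f'(\beta x_t)\,\delta^\top V_t+\mathrm{rem}_t+\eta_t,\qquad|\mathrm{rem}_t|\le\tfrac L2(\delta^\top V_t)^2,$$

where $\eta_t$ is the reward noise. Put $\widehat g=n^{-1}\sum_tg_tY_t$ and $\bar\mu=n^{-1}\sum_t\omega_tf'(\beta x_t)$. Then $0\le\bar\mu\le L$, and (17) gives $\mathbb E\bar\mu\ge\mu p/4$.

Apply (8) with $h_0(x)=f(\beta x)$, $h_1(x)=f'(\beta x)$ and $v=\delta$. Both functions have norm at most $L$, and $\sqrt d\|\delta\|\le1$. The first two terms of $Y_t$ therefore contribute $\bar\mu\delta$ to $\widehat g$, up to an error $C\sqrt{\Lambda/n}$.

The vectors $g_t\eta_t$ are martingale differences, so $\mathbb E\|\sum_tg_t\eta_t\|^2\le4\Lambda n$. By (5), $\mathbb E(\delta^\top V_t)^4\le C\|\delta\|^4$. Cauchy–Schwarz then gives

$$\mathbb E\Big\|\sum_tg_t\,\mathrm{rem}_t\Big\|^2\le4\Lambda n\sum_t\mathbb E\,\mathrm{rem}_t^2\le C\Lambda n^2\|\delta\|^4.$$

Combining the three contributions,

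$$\big(\mathbb E\|\widehat g-\bar\mu\delta\|^2\big)^{1/2}\le C\sqrt{J/n}+C\sqrt J\,\Delta^2\le C\sqrt{J/n}+Cc_1\Delta,\tag{18}$$

where $C$ does not depend on $c_1$.

**Step 3: the update.** By (14),

$$\|u+\bar\mu\delta/L-\theta\|^2=\Delta^2-\Big(\frac{2\bar\mu}L-\frac{\bar\mu^2}{L^2}\Big)\|\delta\|^2\le\Big(1-\frac{\bar\mu}{2L}\Big)\Delta^2.$$

Set $\kappa=\mu p/(32L)$. The square root of the expectation of this quantity is at most $(1-2\kappa)\Delta$. Decrease $c_1$ until $Cc_1\le\kappa$ in (18). Then (15), (18) and Minkowski's inequality prove (9). □

### A.4 Contraction in a tie epoch and initialization

**Conditional mean.** Let $\widetilde V=P_u(Z_{t,1}-Z_{t,2})\sim\mathcal N(0,2P_u)$, which is independent of $\alpha_{1:K}$. Let $\phi\in[0,L]$ be the average slope of $f$ between the indices of candidates 1 and 2. The slope may depend on all residuals through the shift. Averaging over the coin gives

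$$\overline W_t:=\mathbb E[W_t\mid\mathcal F_{t-1}]=\frac1{2w}\mathbb E\Big[\mathbf 1_{\mathcal T_t}\,\phi\,\big(\beta(\alpha_1-\alpha_2)+\delta^\top\widetilde V\big)\widetilde V\,\Big|\,\mathcal F_{t-1}\Big].$$

Assume $w\le1$. Consider the event that $\alpha_1\in[0,1]$, $\alpha_2\in[\alpha_1,\alpha_1+w]$, and all other $\alpha_a$ are negative. It has probability at least $cw$ and implies $\mathcal T_t$.

If also $|\delta^\top Z_{t,a}|\le\|\delta\|$ for $a=1,2$, both indices lie in $[-B-3,B+3]$, so $\phi\ge\mu$. This second event is independent of the first. The expectation of $(\delta^\top\widetilde V)^2$ over it is a positive numerical multiple of $\|\delta\|^2$.

Using $0\le\phi\le L$ and $\Pr(\mathcal T_t)\le w$ for the other terms, we obtain a constant $\kappa_0\in(0,1]$ such that

$$\delta^\top\overline W_t\ge\kappa_0\|\delta\|^2-Lw\|\delta\|,\qquad\|\overline W_t\|\le L(w+\|\delta\|).\tag{19}$$

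Set $c_2=\kappa_0/(16L)$, $\gamma=\kappa_0/(36L^2)$ and $\rho^2=1-\gamma\kappa_0/2$. Then indeed $w\le1$.

**Concentration.** For a unit vector $v$ and $j\ge2$, we have $\mathbb E[|v^\top W_t|^j\mid\mathcal F_{t-1}]\le j!\,2^jw^{1-j}$. Expanding the exponential gives

$$\mathbb E\big[e^{s\,v^\top(W_t-\overline W_t)}\mid\mathcal F_{t-1}\big]\le e^{8s^2/w}\qquad\text{for }|s|\le w/4.\tag{20}$$

Apply Chernoff's bound with $s=w^2/32$ on a $\frac12$-net of the sphere with at most $5^d$ points. For the epoch length $n$,

$$\Pr\Big(\Big\|\frac1n\sum_t(W_t-\overline W_t)\Big\|>w\Big)\le5^de^{-nw^3/128}\le e^{-\ell}.$$

**The update.** Outside this event, the average score has norm at most $3L\varepsilon$, so the projection does nothing. By (14) and (19),

$$\delta^\top\widehat g\ge\kappa_0\Delta^2/2-2Lw\varepsilon=\kappa_0\Delta^2/2-\kappa_0\varepsilon^2/8.$$

By (15),

$$\|u^+-\theta\|^2\le\Delta^2-2\gamma\,\delta^\top\widehat g+9\gamma^2L^2\varepsilon^2\le(1-\gamma\kappa_0)\Delta^2+\tfrac12\gamma\kappa_0\varepsilon^2\le\rho^2\varepsilon^2.$$

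The bound on $\|u^+-u\|$ is (15) with $v=u$. This proves Lemma 3. □

**Initialization.** The variable $\xi_tY_t\,\theta^\top(X_{t,1}-X_{t,2})$ has conditional mean $\frac12\mathbb E[\phi\,(\theta^\top(Z_{t,1}-Z_{t,2}))^2\mid\mathcal F_{t-1}]$. This is at least $c$, because $\phi\ge\mu$ when both $\theta^\top Z_{t,1}$ and $\theta^\top Z_{t,2}$ lie in $[-1,1]$. The centered variable satisfies (20) with $w=1$. For large $C_0$, Chernoff's bound gives $\theta^\top u_1>0$ with probability at least $1-1/T$. In that case $\|u_1-\theta\|\le\varepsilon_1$.

### A.5 Summing the epochs

For notational convenience, continue the process beyond $T$ with zero shifts, and count regret only up to $T$.

**The first phase.** Fix $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon_\star$, and let $i_\star$ be the first index with $\varepsilon_{i_\star}\le\varepsilon$. For $i\le i_\star$, let $\mathcal G_i$ be the event that $\|u_j-\theta\|\le\varepsilon_j$ for all $j\le i$. Appendix A.4 gives

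$$\Pr(\mathcal G_1^c)\le\frac1T,\qquad\Pr(\mathcal G_i\setminus\mathcal G_{i+1})\le\frac1{T\varepsilon_i^3}\quad(i<i_\star).$$

The bounds on the tie steps form a geometric series, and all greedy directions stay within $2\varepsilon_\star$ of $v_0$. Hence on $\mathcal G_i$, with $i<i_\star$, every direction from epoch $i$ onward is within $C\varepsilon_i$ of $\theta$. By (16), every such round has conditional regret at most $C\varepsilon_i^2$.

Epoch $i$ therefore contributes at most $C(d+\ell_i)/\varepsilon_i$ on $\mathcal G_i$. All later rounds on $\mathcal G_i\setminus\mathcal G_{i+1}$ contribute at most $C/\varepsilon_i$ in expectation. Since $r_t\le1$, initialization and $\mathcal G_1^c$ contribute at most $n_0+1$. The total is at most

$$n_0+1+C\sum_{i<i_\star}\frac{d+\ell_i}{\varepsilon_i}\le C\,\frac{d+\log(e+T\varepsilon^3)}{\varepsilon}.\tag{21}$$

Here we used $\ell_i\le\log(e+T\varepsilon^3)+3\log(\varepsilon_i/\varepsilon)$ and $\log T\le\log(e+T\varepsilon^3)+3\log(1/\varepsilon)$. It remains to count the rounds after epoch $i_\star-1$ on $\mathcal G_{i_\star}$.

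**Proof of (12).** If $T<d$, use $R_T\le T$. Otherwise take $\varepsilon=(d/T)^{1/3}$. On $\mathcal G_{i_\star}$, the same geometric series shows that each remaining round has conditional regret at most $C\varepsilon^2$. Both $T\varepsilon^2$ and (21) are at most $Cd^{2/3}T^{1/3}$. The policy uses only differences between candidates, so it is centered.

**Proof of (11).** Take $\varepsilon=\varepsilon_\star$, and condition on a first-phase history in $\mathcal G_{i_\star}$. Then $\|v_0-\theta\|\le\varepsilon_\star$. Every $v_j$ is within $3\varepsilon_\star\le c_1/\sqrt J$ of $\theta$, so Lemma 2 applies. A rejected output is more than $\varepsilon_\star$ from $\theta$, so replacing it by $v_0$ reduces the error.

The root-mean-square errors $\Delta_j$ of the $v_j$ thus satisfy

$$\Delta_{j+1}\le(1-\kappa)\Delta_j+C\varepsilon_\star(1-\kappa/2)^j.$$

By induction, $\Delta_j\le C\varepsilon_\star(1-\kappa/2)^j$ with a larger constant. By (16), each greedy epoch has expected regret at most $CJ$. At most $C\log(e+T\varepsilon_\star^2/J)$ such epochs begin by time $T$.

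Finally, both $T\varepsilon_\star^3$ and $T\varepsilon_\star^2/J$ are at most $d^3T/J^3$. Moreover,

$$1/\varepsilon_\star\le CJ,\qquad d/\varepsilon_\star\le C(d\sqrt J+J)\le C(d^2+J).$$

Adding (21) proves (11). □

### A.6 An information–regret inequality

Fix $1\le k\le d-1$ and $\lambda\in(0,1]$. For $z\in\mathbb R^d$, write $z^\circ=(z_2,\dots,z_{k+1})$. Let $h=\lambda/(4\sqrt k)$, and give $\vartheta\in[-h,h]^k$ independent coordinates with density $h^{-1}\cos^2(\pi x/(2h))$. Put

$$\theta=\big(\sqrt{1-\|\vartheta\|^2},\ \vartheta,\ 0,\dots,0\big).$$

Then $\|\vartheta\|\le\lambda/4$ and $\|\theta-e_1\|\le\lambda/2$. From now on, expectations include this prior. Define

$$A_t^0=\arg\max_ae_1^\top Z_{t,a},\qquad U_t=\sum_a\|Z_{t,a}^\circ\|^2,\qquad\Gamma_t=\max_a\theta^\top Z_{t,a}-\theta^\top Z_{t,A_t}.$$

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose the likelihood is absolutely continuous in $\vartheta$ and its score has mean zero. Let $I$ be the prior mean of the trace of the Fisher information. Then every estimator satisfies

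$$\mathbb E\|\widehat\vartheta-\vartheta\|^2\ge\frac{k^2}{I+k\pi^2/h^2}.\tag{22}$$

**Lemma 4.** *Consider environments indexed by $\vartheta$, with $|\theta^\top S_t|\le B$ and rewards in $\{-1,1\}$. Suppose that the policy sees a context $O_t$ that is a fixed function of $Z_{t,1:K}$. Suppose that, given $\vartheta$ and the policy's observations and action, the mean reward is $F_\vartheta(O_t,A_t)\in[-\frac12,\frac12]$, where $F$ is Lipschitz in $\vartheta$ for each context and action. Suppose finally that*

$$\|\nabla_\vartheta F_\vartheta(O_t,A_t)\|^2\le\zeta_t+C\chi_tU_t\tag{23}$$

*almost surely, for nonnegative variables satisfying*

$$\mathbb E\zeta_t\le Ck\lambda,\qquad\chi_t\le C\,\mathbf 1\{A_t\ne A_t^0\},\qquad\mathbb E[\chi_t\min\{\Gamma_t,1\}]\le C\,\mathbb Er_t.\tag{24}$$

*Then $\mathbb ER_T\ge c\,(k/\lambda)\log(1+T\lambda^3/k)$.*

*Proof.* Write $\bar R=\mathbb ER_T$.

**Step 1: information costs regret.** Suppress $t$. Let $G$ be the gap between the two largest values of $e_1^\top Z_a$. Put

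$$\Xi=\max_{a,a'}\vartheta^\top(Z_a^\circ-Z_{a'}^\circ),\qquad y=\lambda U/k.$$

The gap $G$ is independent of $(U,\Xi)$, and $\Pr(G\le s)\le K^2s$ for $s\ge0$. If $A\ne A^0$, then $\Gamma\ge G/2-\Xi$. In that case $\min\{\Gamma,1\}\ge y$, unless $y>1$ or $G\le2(\Xi+y)$. Therefore

$$\chi U\le\frac k\lambda\,\chi\min\{\Gamma,1\}+CU\,\mathbf 1\{y>1\}+CU\,\mathbf 1\{G\le2(\Xi+y)\}.$$

Since $\mathbb EU^2\le Ck^2$ and $\mathbb E\Xi^2\le C\lambda^2$, the last two terms have mean at most $C\,\mathbb E[U(y+\Xi)]\le Ck\lambda$.

The likelihood of the first $t$ rounds depends on $\vartheta$ only through $\prod_{s\le t}(1+Y_sF_\vartheta(O_s,A_s))$. Its score is a sum of martingale differences. Each has conditional second moment $\|\nabla F\|^2/(1-F^2)\le\frac43\|\nabla F\|^2$. By (23) and (24), for $t\le T$,

$$I\le C\big(k\lambda t+(k/\lambda)\bar R\big).$$

Let $\mathrm{mmse}_t$ be the mean squared error of the posterior mean after $t$ rounds. Then (22) gives

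$$\mathrm{mmse}_t\ge\frac{c\,k/\lambda}{t+\bar R/\lambda^2+k/\lambda^3}.\tag{25}$$

**Step 2: uncertainty costs regret.** Take distinct $\theta,\theta'$ in the support of the prior, and let $\epsilon=\|\theta-\theta'\|/2\le\frac12$. There are orthonormal $v,v'$ with

$$\theta=\sqrt{1-\epsilon^2}\,v+\epsilon v',\qquad\theta'=\sqrt{1-\epsilon^2}\,v-\epsilon v'.$$

With probability at least $c\epsilon$, all of the following hold:

- $v^\top Z_1\in[0,1]$ and $|v^\top(Z_1-Z_2)|\le\epsilon$;
- $v'^\top Z_1\in[1,2]$ and $v'^\top Z_2\in[-2,-1]$;
- $v^\top Z_a\le-2$ and $|v'^\top Z_a|\le1$ for $a\ge3$.

On this event candidate 1 leads by at least $\epsilon$ under $\theta$, and candidate 2 leads by at least $\epsilon$ under $\theta'$. In each case the leading residual index lies in $[0,\frac52]$. By (4), every action loses at least $\mu\epsilon$ under one of the two parameters, whatever admissible shifts are used. Thus any randomized rule based on $Z_{1:K}$ has two expected regrets that sum to at least $c\|\vartheta-\vartheta'\|^2$.

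Given the policy's history, its next action follows such a rule, and the next residuals are independent of $\vartheta$. Averaging over two independent posterior draws gives $\mathbb Er_{t+1}\ge c\,\mathrm{mmse}_t$.

**Step 3: summation.** Put $z=\lambda\bar R/k$ and $\tau=T\lambda^3/k$. Summing (25) over $0\le t<T$ gives

$$z\ge c\log\Big(1+\frac\tau{1+z}\Big)\ge c\log(1+\tau)-cz.$$

Rearranging proves the lemma. □

### A.7 The quantizing shift and Theorem 3

**The quantizer.** Let $m=\lceil M/2\rceil$. Let $\psi$ round toward zero onto the levels $\pm\log(1-j/m)$, $0\le j<m$. There are at most $M$ levels. The map $\psi$ is odd, and $|\psi(z)|\le\min\{|z|,\log M\}$. Moreover,

$$e^{-|z|}\,|z-\psi(z)|\le e^{-|\psi(z)|}-e^{-|z|}\le1/m.$$

For a standard normal $z$, it follows that $\mathbb E(z-\psi(z))^2\le CM^{-2}$.

**The environment.** Take $\lambda=M^{-2}$ in Appendix A.6, and use rewards in $\{-1,1\}$. Applying $\psi$ coordinatewise, set

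$$S_t=-\big(0,\ \psi(Z_{t,A_t^0}^\circ),\ 0,\dots,0\big).$$

This shift has at most $M^k\le N$ possible values. It satisfies $|\theta^\top S_t|\le\lambda\sqrt k\log M\le1$.

The vector $Z_{t,A_t^0}^\circ$ is standard Gaussian. The coordinates of $S_t$ are therefore independent, symmetric, and dominated in absolute value by standard normals. Hence $\mathbb E(v^\top S_t)^4\le3$ for unit $v$, and (5) holds.

**The information bound.** Let $O_t=X_{t,1:K}$ and $F_\vartheta=f(\theta^\top X_A)$. Then

$$\nabla_\vartheta F_\vartheta=f'(\theta^\top X_A)\Big(X_A^\circ-\frac{e_1^\top Z_A}{\sqrt{1-\|\vartheta\|^2}}\,\vartheta\Big).$$

We have $\mathbb E\|X_{A^0}^\circ\|^2\le Ck\lambda$, and $\|X_a^\circ\|^2\le2U$ for $a\ne A^0$. Thus (23) holds with

$$\zeta=C\|X_{A^0}^\circ\|^2+C\lambda^2\sum_a(e_1^\top Z_a)^2,\qquad\chi=f'(\theta^\top X_A)^2\,\mathbf 1\{A\ne A^0\}.$$

The first two conditions in (24) follow. For the third, let $x=\theta^\top X_A$. Integrate $f'(x+s)\ge f'(x)-Ls$ over $0\le s\le\min\{\Gamma,f'(x)/L\}$. Since $f'(x)\le L$, this gives

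$$r=f(x+\Gamma)-f(x)\ge\frac{f'(x)^2}{2L}\min\{\Gamma,1\}.$$

Lemma 4 now gives (13) on average over the prior, and hence for some $\theta$. □

### A.8 The one-bit shift and Theorem 4

Take $k=d-1$ and $\lambda=(k/T)^{1/3}$ in Appendix A.6, and use rewards in $\{-1,1\}$. Let $\widetilde f$ be the convolution of $f$ with $\mathcal N(0,1/K)$. Then $\widetilde f'>0$ and $|\widetilde f''|\le L\widetilde f'$, so

$$e^{-L|s|}\le\widetilde f'(x+s)/\widetilde f'(x)\le e^{L|s|}.\tag{26}$$

**The environment.** Put $z_a=\theta^\top H_a$, $z=z_{A^0}$ and $z^0=e_1^\top H_{A^0}$. Let $p$ be the projection onto $[0,1]$ of

$$\frac{\widetilde f(z^0)-\widetilde f(z-1)}{\widetilde f(z+1)-\widetilde f(z-1)}.$$

Choose $S_t=\theta$ with probability $p$, and $S_t=-\theta$ otherwise. This rule has two choices and satisfies (5).

A centered policy sees $O_t=H_{t,1:K}$. The mean of the residuals is independent of this array, so

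$$F_\vartheta(H,a)=p\,\widetilde f(z_a+1)+(1-p)\,\widetilde f(z_a-1).$$

If $|z-z^0|<1$, then $F_\vartheta(H,A^0)=\widetilde f(z^0)$, and its gradient in $\vartheta$ vanishes.

**The information bound.** Where $0<p<1$, (26) gives

$$\Big|\frac{\partial p}{\partial z}\Big|=\frac{p\,\widetilde f'(z+1)+(1-p)\,\widetilde f'(z-1)}{\widetilde f(z+1)-\widetilde f(z-1)}\le e^{2L}.$$

Hence $p$ is Lipschitz in $z$, and $F$ is Lipschitz in $\vartheta$. Using (26) again, almost everywhere,

$$\|\nabla F_\vartheta(H,a)\|^2\le C\widetilde f'(z_a)^2\big(\|\nabla z_a\|^2+\|\nabla z\|^2\big)\le C\widetilde f'(z_a)^2\Big(U+\lambda^2\sum_{a'}(e_1^\top Z_{a'})^2\Big).$$

Thus (23) holds with

$$\zeta=CU\,\mathbf 1\{|z-z^0|\ge1\}+C\lambda^2\sum_a(e_1^\top Z_a)^2,\qquad\chi=\widetilde f'(z_A)^2\,\mathbf 1\{A\ne A^0\}.$$

Since $|z-z^0|\le\max_a|(\theta-e_1)^\top H_a|$, we have $\mathbb E(z-z^0)^2\le C\lambda^2$. Cauchy–Schwarz then gives $\mathbb E\zeta\le Ck\lambda$.

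Finally, let $a^\star$ be the optimal action. By (26),

$$\mathbb E[r\mid\vartheta,H,A]=F_\vartheta(H,a^\star)-F_\vartheta(H,A)\ge e^{-2L}\widetilde f'(z_A)\min\{\Gamma,1\}\ge c\,\chi\min\{\Gamma,1\}.$$

All conditions in (24) hold. Lemma 4 gives prior-averaged regret at least $ck/\lambda\ge c\,d^{2/3}T^{1/3}$, so this bound holds for some $\theta$. □
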